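# A short proof that trembling-hand equilibrium refinements can be computed exactly in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Trembling-hand refinements of Nash equilibrium prescribe sensible play after mistakes. In two-player zero-sum games, they arise as limits of solutions to linear programs whose data are polynomials in a vanishing parameter. Farina, Gatti, and Sandholm proved that such a limit can be found exactly in polynomial time, by halving the parameter until the optimal basis passes a stability test. In this paper, we derive their theorem in full from one inequality, which says that every minor of the input, evaluated at one explicit point and rescaled, rounds to its lowest-order coefficient. The stability test becomes an ordinary optimality test, and taking the limit becomes rounding to the nearest integer. The proof uses no series expansions, no interpolation, and no separate treatment of singular bases.

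## 1 Introduction

A *Nash equilibrium (NE)* [Nash, 1950] of an extensive-form game may prescribe poor play in the parts of the game that it does not reach. *Trembles* address this by forcing every action to have positive probability and then letting the forced probabilities vanish. Two solution concepts obtained in this way are *extensive-form perfect equilibria (EFPEs)* [Selten, 1975] and *quasi-perfect equilibria (QPEs)* [van Damme, 1984].

In the zero-sum case, both lead to a *trembling linear program (TLP)*: a linear program (LP) that depends polynomially on the tremble magnitude $\epsilon$, and whose optimal solutions must be followed as $\epsilon\downarrow0$. The key object is a *stable* basis, that is, one that is optimal for all small $\epsilon>0$.

### 1.1 Prior state of the art

The study of such programs through the signs of determinants goes back to Jeroslow [1973]; see also Joswig *et al.* [2015]. Sufficiently small explicit values of $\epsilon$ were given for QPEs by Miltersen and Sørensen [2010] and for EFPEs by Farina and Gatti [2017]. Farina, Gatti, and Sandholm [2018] proved the following for every TLP.

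1. One can compute in polynomial time a threshold below which every optimal basis is stable (their Theorem 7).
2. Stability of a given basis can be decided in polynomial time (their Sections 5.1 and 5.2).
3. The basic solution of every stable basis converges, and its limit can be computed in polynomial time (their Theorem 5 and Section 5.2).
4. Halving $\epsilon$ until the optimal basis is stable therefore solves the TLP in polynomial time (their Observation 8).

Bresler *et al.* [2022] give a different polynomial-time algorithm, based on subspace elimination, as well as an explicit parameter value at which feasibility can be tested.

The simplest earlier argument we know, and the closest to ours, is that of Ganzfried [2026, Section 7], which treats feasibility systems. It shows that all minors have constant sign near $0$ and applies Cramer's rule. A second stage then reconstructs the Cramer determinants as polynomials, by interpolation, in order to take limits.

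### 1.2 Our contributions

We give a short proof of all four statements. It keeps the sign argument, and observes that the estimate which fixes the sign of a minor also determines its lowest-order term. The numbers computed to test stability thus already contain the exact limit, and the second stage is unnecessary. The estimate itself comes from expanding one product, which handles denominators, degrees, and dimensions at once.

| Step | Farina *et al.* [2018] | Ganzfried [2026] | This paper |
|---|---|---|---|
| Threshold | Clear denominators; bound the determinant, cofactors, and certificate; two sign lemmas | Clear denominators; bound minors by order, degree, and height; geometric series | Expand one product |
| Stability test | Taylor recurrences, a stopping rule, and a factorization for singular bases | Not treated | Evaluate at the threshold |
| Limit | Laurent expansion | Evaluate at many points and interpolate | Round the same values |

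Table 1: Ingredients of the three proofs.

The proof also shows that an input of $L$ bits requires at most $L+2$ iterations. We make no claim about speed in practice.

The tools are classical. Our product adapts the textbook bound on the size of a rational determinant [Schrijver, 1986, Theorem 3.2]. Reading coefficients from one value of a polynomial is Kronecker substitution [von zur Gathen and Gerhard, 2013], and recovering a limit by rounding is familiar from mean-payoff games [Zwick and Paterson, 1996]. The halving loop is that of Farina *et al.* [2018]. We follow Ganzfried [2026] in handling redundant rows and behavioral probabilities.

Sections 2 and 3 are needed only for the application to games.

## 2 Extensive-form games and the sequence form

We consider two-player zero-sum games with perfect recall, given as explicit trees with rational data. In the *sequence form* [Koller *et al.*, 1996; von Stengel, 1996], a strategy of player $i$ is a *realization plan* $\mathbf r\ge\mathbf 0$, indexed by her sequences $q$ of actions. It satisfies $r(\varnothing)=1$, and $\sum_a r(qa)=r(q)$ at each information set with parent sequence $q$.

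We write these equations as $\mathbf F_i\mathbf r=\mathbf f_i$. They are linearly independent because, in top-down order, each introduces a new variable. A positive plan plays action $a$ with *behavioral probability* $r(qa)/r(q)$. Against a plan $\mathbf r'$ of her opponent $-i$, player $i$ receives $\mathbf r^\top\mathbf U_i\mathbf r'$, where $\mathbf U_i$ is her payoff matrix.

## 3 Trembling-hand refinements

Both refinements restrict player $i$ to a set

$$X_i(\epsilon)=\{\mathbf r:\ \mathbf F_i\mathbf r=\mathbf f_i,\ \ \mathbf R_i(\epsilon)\,\mathbf r\ge\mathbf l_i(\epsilon)\}.$$

For QPEs, the inequalities are $r(q)\ge\epsilon^{|q|}$. For EFPEs, they are $r(\varnothing)\ge0$ and $r(qa)\ge\epsilon\, r(q)$. In both cases $\mathbf R_i(\epsilon)$ is triangular with unit diagonal. For small $\epsilon>0$, the set $X_i(\epsilon)$ is a polytope of positive plans that contains uniform play. We use the following known fact.

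**Proposition 1.** *Consider NEs of the games restricted to $X_1(\epsilon)\times X_2(\epsilon)$. If their behavioral probabilities converge as $\epsilon\downarrow0$, the limit is a QPE in the first case* [Miltersen and Sørensen, 2010] *and an EFPE in the second* [Selten, 1975; Farina and Gatti, 2017].

## 4 Trembling linear programs and their stable bases

Let $\mathbf A,\mathbf b,\mathbf c$ have entries in $\mathbb Q[\epsilon]$, where $\mathbf A$ has $m$ rows, and consider

$$P(\epsilon):\qquad \max\ \mathbf c(\epsilon)^\top\mathbf x\quad\text{s.t.}\quad\mathbf A(\epsilon)\,\mathbf x=\mathbf b(\epsilon),\quad\mathbf x\ge\mathbf 0 .$$

As in Farina *et al.* [2018], this family is a *TLP* if $P(\epsilon)$ is feasible for all small $\epsilon>0$ and the feasible set of $P(0)$ is non-empty and bounded. Coefficients are written as fractions in binary, and a polynomial of degree $d$ takes $\Omega(d)$ space. We denote the input length by $L$. So that bases exist, we assume that some $m\times m$ minor of $\mathbf A$ is a nonzero polynomial. Appendix A.3 shows that this loses no generality.

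**Definition 2** (Limit solution). *A* limit solution *is a limit point of optimal solutions of $P(\epsilon)$ as $\epsilon\downarrow0$.*

A set $\mathcal B$ of $m$ columns is a *basis* of $P(\epsilon)$ if the matrix $\mathbf B(\epsilon)$ that they form is invertible. Its *basic solution* $\mathbf x(\epsilon)$ equals $\mathbf B^{-1}\mathbf b$ on $\mathcal B$ and zero elsewhere. The basis is *optimal* if $\mathbf x(\epsilon)\ge\mathbf 0$ and the *reduced costs* $\bar c_j=c_j-\mathbf c_{\mathcal B}^\top\mathbf B^{-1}\mathbf A_j$, for $j\notin\mathcal B$, are nonpositive.

**Definition 3** (Stable basis). *$\mathcal B$ is* stable *if it is an optimal basis of $P(\epsilon)$ for all sufficiently small $\epsilon>0$.*

We rely on two standard facts about problems without a parameter.

- **(F1)** Determinants, ranks, and solutions of linear systems over $\mathbb Q$ can be computed in polynomial time [Edmonds, 1967].
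- **(F2)** A standard-form LP with independent rows that has an optimal solution has an optimal basis. For rational data, one can find an optimal basis, or determine that there is none, in polynomial time [Khachiyan, 1979; Megiddo, 1991].

Collect the data in the matrix

$$\mathbf M=\begin{pmatrix}\mathbf A&\mathbf b\\ \mathbf c^\top&0\end{pmatrix}.$$

By a *minor* we mean the determinant of a square submatrix of $\mathbf M$, with its columns in any order. Cramer's rule and the Schur complement formula give

$$x_j=\frac{\det\mathbf B_{j\leftarrow\mathbf b}}{\det\mathbf B}\quad(j\in\mathcal B),\qquad\quad \bar c_j=\frac{1}{\det\mathbf B}\,\det\begin{pmatrix}\mathbf B&\mathbf A_j\\ \mathbf c_{\mathcal B}^\top&c_j\end{pmatrix}\quad(j\notin\mathcal B),\tag{1}$$

where $\mathbf B_{j\leftarrow\mathbf b}$ is $\mathbf B$ with column $j$ replaced by $\mathbf b$. Every determinant in (1) is a minor.

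List the nonzero terms of all entries of $\mathbf M$, with repetitions, as $(u_t/w_t)\,\epsilon^{e_t}$, where $u_t$ and $w_t\ge1$ are integers. Define

$$D=\prod_t w_t,\qquad H=\prod_t\big(|u_t|+w_t\big),\qquad \epsilon^*=\frac1{2H}.\tag{2}$$

These numbers can be computed in polynomial time. If $|u_t|$ and $w_t$ have $\ell_t$ bits together, then $|u_t|+w_t\le 2^{\ell_t}$. Hence $H\le2^L$ and $\epsilon^*\ge2^{-L-1}$.

Everything follows from the next lemma (proofs are in Appendix A).

**Lemma 4.** *Let $p$ be a minor that is not the zero polynomial, and let $\alpha\epsilon^k$ be the lowest-order term of $Dp$. Then $\alpha$ is an integer, and*

$$\left|\frac{Dp(\epsilon)}{\epsilon^k}-\alpha\right|<\frac12\qquad\text{for all }0<\epsilon\le\epsilon^*.\tag{3}$$

*Consequently:*

*(i) Every minor has constant sign ($-$, $0$, or $+$) on $(0,\epsilon^*]$.*

*(ii) If $p'$ is a minor and $p'/p$ is bounded as $\epsilon\downarrow0$, then $p'/p$ has a limit, which can be computed in polynomial time from $p(\epsilon^*)$ and $p'(\epsilon^*)$.*

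Applying the two parts to (1) gives the following two theorems. The lemma and the first theorem need no assumption of feasibility or boundedness.

**Theorem 5.** *The following are equivalent: $\mathcal B$ is optimal for some $\epsilon\in(0,\epsilon^*]$; $\mathcal B$ is optimal for all $\epsilon\in(0,\epsilon^*]$; $\mathcal B$ is stable. In particular, stability can be decided in polynomial time.*

**Theorem 6.** *Every TLP has a stable basis. The basic solution of any stable basis converges as $\epsilon\downarrow0$ to a limit solution, which can be computed from the basis in polynomial time.*

## 5 An algorithm for finding a TLP limit solution

Start from $\bar\epsilon=1$.

1. **Solve.** Look for an optimal basis $\mathcal B$ of the numerical LP $P(\bar\epsilon)$.
2. **Test.** If there is one, evaluate the minors in (1) at $\epsilon^*$. If there is none, or if $\mathcal B$ is not optimal at $\epsilon^*$, halve $\bar\epsilon$ and return to Step 1.
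3. **Round.** Form the vector $D\det\mathbf B(\epsilon^*)\cdot\big(1,\mathbf x(\epsilon^*)\big)$. Multiply it repeatedly by $2H$ while its first entry has absolute value at most $1/2$. Round the result to the nearest integer vector $(\alpha,\mathbf y)$, and return $\mathbf y/\alpha$.

**Theorem 7** (Main theorem). *On every TLP, the algorithm returns an exact limit solution after at most $L+2$ iterations, in deterministic polynomial time.*

### 5.1 Size of the numbers

Step 2 answers the same question as the stability oracle of Farina *et al.* [2018], so it never causes an extra call to the LP solver. It does evaluate determinants at $\epsilon^*$, and their values have $O(L^2)$ bits.

If desired, $\epsilon^*$ can be avoided in Steps 2 and 3 by interpolating, as in Ganzfried [2026]. Each minor has degree $O(L)$, so by (F1) it can be recovered from its values at $O(L)$ consecutive integers. Its lowest-order term then supplies the sign for Step 2 and the coefficient for Step 3. Our proofs do not use this variant.

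### 5.2 Computing QPEs and EFPEs

**Corollary 8.** *A QPE and an EFPE of a two-player zero-sum game with perfect recall can be computed exactly in polynomial time, including the behavior at information sets that are reached with probability zero.*

## 6 An example

Consider maximizing $x_1$ subject to

$$x_1+x_2=1,\qquad \epsilon x_1-2\epsilon x_2+x_3=\epsilon^2,\qquad\mathbf x\ge\mathbf 0 .$$

Here $D=1$, $H=384$, and $\epsilon^*=1/768$. The basis $\{1,2\}$ has determinant $-3\epsilon$, so it is singular at $0$. At $\epsilon^*$ it is feasible and $\bar c_3=-256$, so it is stable.

After one multiplication by $768$, Step 3 holds the vector $(-3,\,-2-\tfrac1{768},\,-1+\tfrac1{768},\,0)$. This rounds to $(-3,-2,-1,0)$ and gives the limit solution $(2/3,1/3,0)$. By contrast, the only optimal solution of $P(0)$ is $(1,0,0)$.

## 7 Conclusions

The value of a minor at the single point $\epsilon^*$ determines both its sign near zero and its lowest-order term. The first fact yields the threshold and the stability test, and the second yields the limit. The polynomial-time solvability of TLPs, and with it the exact computation of QPEs and EFPEs in zero-sum games, thus needs only numerical linear programming, numerical determinants, and rounding.

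## A Proofs

### A.1 Trembling linear programs

*Proof of Lemma 4.* Expand $p$ by the Leibniz formula and multiply out its entries. Each summand is, up to sign, the product of a set $S$ of the listed terms. No set occurs twice, because $S$ determines the entries used and hence the permutation. After multiplication by $D$, the summand has the integer coefficient

$$\pm\prod_{t\in S}u_t\prod_{t\notin S}w_t .$$

Summed over *all* sets $S$, the absolute values of these numbers give exactly the product $H$ in (2). So $Dp$ has integer coefficients whose absolute values sum to at most $H$. For $0<\epsilon\le\epsilon^*$, it follows that

$$\big|Dp(\epsilon)/\epsilon^k-\alpha\big|\le(H-|\alpha|)\,\epsilon<\tfrac12 .$$

(i) Since $|\alpha|\ge1$, inequality (3) shows that $p(\epsilon)$ has the sign of $\alpha$. A minor that is the zero polynomial has sign $0$ throughout.

(ii) Consider the numbers $Dp(\epsilon^*)/(\epsilon^*)^j$ for $j=0,1,\dots$. For $j<k$, their absolute value is at most $H\epsilon^*=1/2$. By (3), the number with $j=k$ exceeds $1/2$ in absolute value and rounds to $\alpha$. This finds $k$ and $\alpha$. It takes polynomial time, because $k$ is at most the sum of the degrees of the entries of $\mathbf M$, which is $O(L)$.

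Since $p'/p$ is bounded, $Dp'$ has no term of degree below $k$. If $\alpha'$ is its coefficient of $\epsilon^k$, then $p'/p\to\alpha'/\alpha$. It remains to check that $Dp'(\epsilon^*)/(\epsilon^*)^k$ rounds to $\alpha'$. The error is at most $\epsilon^*$ times the sum of the absolute values of the higher coefficients. These come from non-empty sets $S$, so the error is at most $(H-D)\,\epsilon^*<1/2$. $\square$

*Proof of Theorem 5.* By (1), whether $\mathcal B$ is an optimal basis of $P(\epsilon)$ depends only on the signs of the minors at $\epsilon$. By Lemma 4(i), the answer is the same for all $\epsilon\in(0,\epsilon^*]$, which gives the equivalence. The matrix $\mathbf M(\epsilon^*)$ can be computed in polynomial time, so by (F1) the answer at $\epsilon^*$ can be too. $\square$

*Proof of Theorem 6.* The feasible sets of $P(\epsilon)$ are uniformly bounded for small $\epsilon>0$. Otherwise there would be $\epsilon_n\to0$ and points $\mathbf x_n$ feasible for $P(\epsilon_n)$ with $\|\mathbf x_n\|\to\infty$. A limit point $\mathbf d$ of $\mathbf x_n/\|\mathbf x_n\|$ would satisfy $\mathbf d\ge\mathbf 0$, $\mathbf d\neq\mathbf 0$, and $\mathbf A(0)\,\mathbf d=\mathbf 0$. This is impossible, as the feasible set of $P(0)$ is non-empty and bounded.

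Hence $P(\epsilon)$ has an optimal solution for small $\epsilon\in(0,\epsilon^*]$. Its rows are independent by Lemma 4(i). By (F2) it has an optimal basis, which is stable by Theorem 5.

For any stable basis, $\mathbf x(\epsilon)$ is optimal for small $\epsilon>0$, and therefore bounded. By (1), each basic coordinate is a ratio of minors with denominator $p=\det\mathbf B$. By Lemma 4(ii), $\mathbf x(\epsilon)$ converges and its limit can be computed in polynomial time. That limit is a limit solution by definition. $\square$

### A.2 The algorithm

*Proof of Theorem 7.* By Theorem 5, Step 2 accepts exactly the stable bases. Suppose that iteration $L+2$ is reached, so that $\bar\epsilon=2^{-L-1}\le\epsilon^*$. By Theorems 5 and 6, $P(\bar\epsilon)$ has an optimal basis and every such basis is stable, so the loop ends. Every value of $\bar\epsilon$ that is tried has $O(L)$ bits, so each iteration takes polynomial time by (F1) and (F2).

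Step 3 is the rounding procedure from the proof of Lemma 4(ii), with $p=\det\mathbf B$, applied to all coordinates at once. It thus returns the limit solution of Theorem 6 in polynomial time. $\square$

Any other constant reduction factor gives $O(L)$ iterations in the same way.

### A.3 Redundant rows

Suppose that all $m\times m$ minors of $\mathbf A$ are identically zero. Lemma 4 and the boundedness argument above do not use the rank assumption, so they still apply. Use (F1) to choose a maximal independent set $I$ of rows of $\mathbf A(\epsilon^*)$.

By Lemma 4(i), every submatrix of $\mathbf M$ has constant rank on $(0,\epsilon^*]$. Since $P(\epsilon)$ is feasible for small $\epsilon$, the matrices $\mathbf A_I$, $\mathbf A$, and $(\mathbf A\ \ \mathbf b)$ all have rank $|I|$ on that interval. Deleting the equations outside $I$ therefore changes no feasible set there, and it creates no new minors.

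The proofs above use the TLP assumptions only to ensure that the feasible sets are non-empty and uniformly bounded for small $\epsilon>0$. They therefore apply to the reduced program, with the same $D$, $H$, and $\epsilon^*$.

### A.4 QPE and EFPE computation

*Proof of Corollary 8.* For player $i$, consider the following program, whose size is polynomial in that of the game:

$$\begin{aligned}\max\quad&\mathbf f_{-i}^\top\mathbf v+\mathbf l_{-i}(\epsilon)^\top\mathbf z\\ \text{s.t.}\quad&\mathbf F_{-i}^\top\mathbf v+\mathbf R_{-i}(\epsilon)^\top\mathbf z-\mathbf U_i^\top\mathbf r=\mathbf 0,\\&\mathbf R_i(\epsilon)\,\mathbf r-\mathbf s=\mathbf l_i(\epsilon),\\&\mathbf F_i\mathbf r=\mathbf f_i,\qquad\mathbf r,\mathbf s,\mathbf z\ge\mathbf 0 .\end{aligned}$$

Write $\mathbf v$ as a difference of nonnegative vectors to obtain standard form. The rows are independent: $\mathbf z$ occurs only in the first block and $\mathbf s$ only in the second, each with an invertible matrix, and $\mathbf F_i$ has independent rows.

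Let $\epsilon>0$ be small. By LP duality, for fixed $\mathbf r\in X_i(\epsilon)$ the maximum over $(\mathbf v,\mathbf z)$ equals $\min_{\mathbf r'\in X_{-i}(\epsilon)}\mathbf r^\top\mathbf U_i\mathbf r'$. So the program has an optimal solution, and the $\mathbf r$-part of every optimal solution is a max-min plan of the restricted game.

The feasible set is unbounded, but Theorem 5 does not require boundedness. Together with (F2), it shows that a stable basis exists. Steps 1 and 2 then find one in polynomial time, exactly as in the proof of Theorem 7.

Every $r(q)$ is positive, and hence basic. By (1), each behavioral probability $r(qa)/r(q)\in[0,1]$ is a bounded ratio of two minors, so Lemma 4(ii) computes its limit. Do this for both players. By the minimax theorem, their plans form an NE of the restricted game for every small $\epsilon>0$, and Proposition 1 completes the proof. $\square$
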